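\documentclass[12pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\xrightarrow{\mathrm{d}}}

\title{Efficient Bayes estimator for stochastic differential equations with jumps under small noise asymptotics: the sharp range of the jump intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jump-diffusion with noise level $\eps\to0$ and jump intensity $\lambda\to\infty$ is observed at $n$ equidistant times. The known limit theorems for joint estimation of its drift, diffusion and jump parameters require $\lambda=o(\sqrt n)$ and $\liminf n\eps^2>0$. We show that a Bayes estimator which uses neither a threshold nor the value of $\lambda$ is asymptotically normal and efficient whenever $\limsup\lambda/(n\log n)<\gamma_*$, with no lower bound on $\eps$. Here $\gamma_*=\min\{1,3/(2+2M_*)\}$, and $M_*$ is the infimum of the moment generating function of the jumps. The constant $\gamma_*$ is optimal: just above it, the diffusion parameter has no consistent estimator.
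\end{abstract}

\noindent{\it Key words:} Jump-diffusion; small noise; Bayes estimator; local asymptotic normality; Poisson mixture; phase transition.\\
{\it MSC2020:} Primary 62M05; Secondary 62F12, 62F15.

\section{Introduction}
Let $(X_t)_{t\in[0,1]}$ solve the scalar equation
\begin{equation}\label{sde}
dX_t=a(X_t,\mu_0)\,dt+\eps b(X_t,\sigma_0)\,dW_t+\eps c(X_{t-},\alpha_0)\,dJ^\lambda_t,\qquad X_0=\bar x_0\in\R .
\end{equation}
Here $W$ is a Wiener process and $J^\lambda$ is an independent compound Poisson process with intensity $\lambda$ and jump density $f_{\alpha_0}$. The parameter $\theta_0=(\mu_0,\sigma_0,\alpha_0)$ is an interior point of $\Theta=\Theta_1\times\Theta_2\times\Theta_3\subset\R^d$, a product of compact convex sets. The data are $X_{k/n}$, $0\le k\le n$. The known noise level $\eps$ and the unknown intensity $\lambda$ depend on $n$.

Suzuki, Wakamatsu and Shimizu \cite[Theorem 3.1]{SWS} obtain the asymptotic normality of an adaptive Bayes estimator of $\theta_0$ when $\lambda\to\infty$ and
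\begin{equation}\label{old}
\frac1{n\eps^2}=O(1),\qquad \frac{\lambda^2}{n^{1-\delta}}\to0,\qquad \eps\lambda^{1+\delta}\to0,\qquad \lambda\int_{|z|\le Cn^{-\rho}}f_{\alpha_0}(z)\,dz\to0,
\end{equation}
where $\delta>0$ and $\rho<1/2$ is the exponent of a jump filter. They use the contrast of Kobayashi and Shimizu \cite{KS}, who treat its maximizer under \eqref{old} with $\delta=0$. To our knowledge this is the widest range established for the model. Threshold contrasts of this type come from Shimizu and Yoshida \cite{SY}, and their Bayesian analysis from Yoshida \cite{Y} and Ogihara and Yoshida \cite{OY}. Under \eqref{old}, with probability tending to one, no sampling interval contains two jumps and every jump is detected.

We determine how large $\lambda$ can really be. Put
\begin{equation}\label{gamma}
M_*=\inf_{t\in\R}\int e^{tz}f_{\alpha_0}(z)\,dz\in[0,1],\qquad
\gamma_*=\min\Big\{1,\frac3{2(1+M_*)}\Big\}\in\Big[\frac34,1\Big].
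\end{equation}
Theorem \ref{main} gives an asymptotically normal Bayes estimator of $(\theta_0,\lambda)$ with the second condition of \eqref{old} replaced by $\limsup\lambda/(n\log n)<\gamma_*$. The first and fourth conditions are removed. The third is relaxed to the convergence of $\eps\lambda$ to any finite limit, and for centred jumps to $\eps\lambda^{1/2+\delta}\to0$. The theorem also proves local asymptotic normality, and with it efficiency. When $\lambda=o(n)$ and $\eps\lambda\to0$, the rates and the limit law are those of \cite{KS,SWS}. Theorem \ref{lower} shows that $\gamma_*$ cannot be increased for any estimator.

In the upper part of this range almost all increments contain several jumps. We therefore replace the threshold contrast by a Poisson mixture, a classical form of likelihood for constant coefficients (see A\"it-Sahalia \cite{A}). Several other ideas are borrowed. The deterministic flow was used to relax the relation between $n$ and $\eps$ for continuous diffusions by Gloter and S{\o}rensen \cite{GS} and Guy, Lar\'edo and Vergu \cite{GLV}. Ogihara and Uehara \cite{OU} obtain local asymptotic normality of ergodic jump-diffusions from an $L^1$ approximation of the transition density. The passage from Hellinger bounds to Bayes estimators follows Ibragimov and Has'minskii \cite{IH}. Related information calculations are in A\"it-Sahalia and Jacod \cite{AJ} for a fixed L\'evy process, in Duval and Hoffmann \cite{DH} and Duval \cite{D} for compound Poisson processes with many jumps per interval, and in Cai and Wu \cite{CW} for sparse mixtures.

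Section 2 fixes notation and assumptions. Section 3 contains the theorems and examples, and Section 4 tabulates the constants. The lemmas are stated in Section 5, and all proofs are in Section 6.

\section{Assumptions and notations}
\subsection{Notations}
\begin{itemize}
\item Limits are taken as $n\to\infty$. We write $h=1/n$, $t_k=kh$ and $\kappa=\lambda/n$.
\item $\varphi$ is the standard normal density. For $w=(m,s)$, $\varphi_w$ is the density of $\mathcal N(m,s^2)$.
\item $f_{x,\alpha}$ and $\chi_{x,\alpha}$ are the density and the characteristic function of $c(x,\alpha)V$, where $V\sim f_\alpha$. Also $\bar v=\int zf_{\alpha_0}(z)\,dz$.
\item $\|\cdot\|_1$ is the $L^1$ or total variation norm, $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ is the Hellinger distance, and $v^{\otimes2}=vv^\top$.
\item $C$ and $\delta$ are positive constants, independent of $n$, which may change between occurrences. We write $A\preceq B$ if, for every $\eta>0$, $A\le\lambda^\eta B$ for all large $n$, uniformly in the other variables.
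\end{itemize}

\subsection{Assumptions}
\begin{itemize}
\item[(A1)] The functions $a,b,c$ are $C^2$ in the state and the parameter. Their first derivatives in $x$ are bounded, and $b,c>0$.
\item[(A2)] For $E=\R$ or $E=(0,\infty)$, each $f_\alpha$ is positive on $E$ and zero elsewhere, and $\log f_\alpha(z)$ is $C^2$ on $E\times\Theta_3$. Let $D=\partial_z$ if $E=\R$, and $D=z\partial_z$ otherwise. Under $f_\alpha$, the functions $z$ and $D^i\partial_\alpha^j\log f_\alpha(z)$, $1\le i+j\le2$, have moments of every order, bounded in $\alpha$. Moreover, for some $\eta>0$,
\begin{align*}
&\textstyle\sup_\alpha\int z^{-\eta}f_\alpha(z)\,dz<\infty&&\text{if }E=(0,\infty),\\
&\textstyle\sup_\alpha\int e^{\eta|z|}f_\alpha(z)\,dz<\infty&&\text{if $E=\R$ and $\kappa$ is unbounded.}
\end{align*}
\item[(A3)] $\lambda\to\infty$, $\eps\lambda^{1/2+\delta_0}\to0$ for some $\delta_0\in(0,1/2)$, and $\eps\lambda\bar v\to\ell\in\R$.
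\end{itemize}
Let $\bar x^n_t$ solve $dx/dt=a(x,\mu_0)+\eps\lambda\bar v\,c(x,\alpha_0)$ with initial value $\bar x_0$. It converges uniformly on $[0,1]$ to the solution $\bar x_t$ of the same equation with $\ell$ in place of $\eps\lambda\bar v$. With integrands evaluated at $(\bar x_t,\theta_0)$, set
\[
I_1=\int_0^1\frac{(\partial_\mu a)^{\otimes2}}{b^2}dt,\qquad
I_2=2\int_0^1\frac{(\partial_\sigma b)^{\otimes2}}{b^2}dt,\qquad
I_3=\int_0^1\!\!\int_E\frac{(\partial_\alpha f_{x,\alpha})^{\otimes2}}{f_{x,\alpha}}dz\,dt .
\]
\begin{itemize}
\item[(A4)] $I_1,I_2,I_3$ are positive definite. If $a(\bar x_t,\mu)=a(\bar x_t,\mu_0)$ for all $t$, then $\mu=\mu_0$. The same holds for $b(\bar x_t,\sigma)$ and for $f_{\bar x_t,\alpha}$.
\end{itemize}

\begin{rem}
Compared with \cite{SWS}, (A2) asks for one more derivative in $z$ and two fewer in $\alpha$. It holds for all the jump laws named there; see Section 3.2.
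\end{rem}

\section{Main results}
\subsection{Main theorem}
Let $\Phi_t(x,\mu)$ be the flow of $dx/dt=a(x,\mu)$. For $\theta\in\Theta$ and $\lambda'>0$, let $q_{\theta,\lambda'}(x,\cdot)$ be the density of
\begin{equation}\label{euler}
\Phi_h(x,\mu)+\eps\sqrt h\,b(x,\sigma)\xi+\eps c(x,\alpha)\sum_{i=1}^jV_i ,
\end{equation}
where $\xi\sim\varphi$, $j\sim\mathrm{Poisson}(\lambda'/n)$ and $V_i\sim f_\alpha$ are independent. Put
\[
\Psi_n(\theta,\lambda')=\sum_{k=1}^n\log q_{\theta,\lambda'}(X_{t_{k-1}},X_{t_k}).
\]
For a positive continuous prior density $\varpi$ on $\Theta$, our estimator is
\begin{equation}\label{bayes}
(\widehat\theta,\widehat\lambda)=
\frac{\int_\Theta\int_1^{n\log n}(\theta,\lambda')\,e^{\Psi_n(\theta,\lambda')}\varpi(\theta)\,d\lambda'd\theta}
{\int_\Theta\int_1^{n\log n}e^{\Psi_n(\theta,\lambda')}\varpi(\theta)\,d\lambda'd\theta}.
\end{equation}
For the analysis we write $\lambda'=\tau\lambda$, $\beta=(\alpha,\tau)$ and $\vartheta=(\mu,\sigma,\beta)$. Thus $\beta_0=(\alpha_0,1)$, $\vartheta_0=(\theta_0,1)$ and $\widehat\vartheta=(\widehat\theta,\widehat\lambda/\lambda)$. Let $P_\vartheta$ be the law of the data from \eqref{sde} with parameter $\theta$ and intensity $\tau\lambda$.

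To describe the information, set
\[
r=\frac1{\sqrt n}\sum_{j\ge1}\frac{\kappa^j}{j!}f_{\alpha_0}^{*j}(0)\ \text{ if }E=\R,\qquad r=0\ \text{ otherwise},\qquad N=\frac{ne^{-\kappa}}{1+r},
\]
and for $v\ge0$,
\[
K_1(v)=\int\frac{y^2\varphi(y)^2}{\varphi(y)+v}dy,\qquad K_2(v)=\int\frac{(y^2-1)^2\varphi(y)^2}{\varphi(y)+v}dy .
\]
Let $\JJ_\kappa(x)$ be the Fisher information for $\beta$, at $\beta_0$, in one observation from the compound Poisson law with L\'evy density $\kappa\tau f_{x,\alpha}$; formula \eqref{J} makes it explicit. Define $\II_n=\diag(\II^\mu,\II^\sigma,\II^\beta)$ by
\begin{gather*}
\II^\mu=\frac{e^{-\kappa}}{\eps^2}\int_0^1\frac{(\partial_\mu a)^{\otimes2}}{b^2}K_1\Big(\frac{rb}c\Big)dt,\qquad
\II^\sigma=ne^{-\kappa}\int_0^1\frac{(\partial_\sigma b)^{\otimes2}}{b^2}K_2\Big(\frac{rb}c\Big)dt,\\
\II^\beta=n\int_0^1\JJ_\kappa(\bar x^n_t)\,dt,
\end{gather*}
where the coefficients are evaluated at $(\bar x^n_t,\theta_0)$.

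\begin{thm}\label{main}
Assume (A1)--(A4) and
\begin{equation}\label{sub}
\limsup\frac\lambda{n\log n}<\gamma_* .
\end{equation}
Then $\II_n^{-1}\to0$, and there are statistics $\Delta_n$ such that, under $P_{\vartheta_0}$,
\begin{equation}\label{AN}
\II_n^{1/2}(\widehat\vartheta-\vartheta_0)=\Delta_n+o_p(1)\ind\mathcal N(0,\mathrm{Id}_{d+1}),
\end{equation}
and, for every $u\in\R^{d+1}$,
\begin{equation}\label{LAN}
\log\frac{dP_{\vartheta_0+\II_n^{-1/2}u}}{dP_{\vartheta_0}}=u\cdot\Delta_n-\frac{|u|^2}2+o_p(1).
\end{equation}
\end{thm}

By Le Cam's third lemma and the convolution theorem \cite[Chapters 6 and 8]{V}, \eqref{AN} and \eqref{LAN} show that $\widehat\vartheta$ is regular and asymptotically efficient.

\begin{thm}\label{lower}
Assume (A1)--(A3), $\lambda=n^{1+o(1)}$ and $\liminf\lambda/(n\log n)>\gamma_*$. Then
\[
\|P_{(\mu_0,\sigma,\beta_0)}-P_{(\mu_0,\sigma',\beta_0)}\|_1\to0\qquad\text{for all }\sigma,\sigma'\in\Theta_2 .
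\]
Hence no estimator of $\sigma$ is consistent at two distinct values, even if $\mu_0$, $\alpha_0$ and $\lambda$ are known.
\end{thm}

\begin{cor}\label{cor}
Assume (A1)--(A4).
\begin{enumerate}
\item[(1)] If $\lambda/n\to0$, then
\[
\Big(\frac{\widehat\mu-\mu_0}\eps,\ \sqrt n(\widehat\sigma-\sigma_0),\ \sqrt\lambda(\widehat\alpha-\alpha_0),\ \frac{\widehat\lambda-\lambda}{\sqrt\lambda}\Big)\ind\mathcal N\big(0,\diag(I_1,I_2,I_3,1)^{-1}\big).
\]
\item[(2)] If $\lambda/n\to\kappa_0\in(0,\infty)$, the same vector has a centred normal limit with inverse covariance $\diag\big(e^{-\kappa_0}I_1,\ e^{-\kappa_0}I_2,\ \kappa_0^{-1}\int_0^1\JJ_{\kappa_0}(\bar x_t)dt\big)$.
\item[(3)] If $\lambda/(n\log n)\to\gamma\in[0,\gamma_*)$, then $N=n^{\min\{1-\gamma,\,3/2-(1+M_*)\gamma\}+o(1)}$. For $\gamma M_*\ne1/2$, the vector $\sqrt N\big((\widehat\mu-\mu_0)/(\eps\sqrt n),\ \widehat\sigma-\sigma_0\big)$ has a centred normal limit. Its inverse covariance is $\diag(I_1,I_2)$ if $\gamma M_*<1/2$. If $\gamma M_*>1/2$, it is
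\[
\frac1{8\sqrt\pi}\int_0^1\Big[\frac c{b^3}\diag\big(2(\partial_\mu a)^{\otimes2},\,3(\partial_\sigma b)^{\otimes2}\big)\Big](\bar x_t,\theta_0)\,dt .
\]
\end{enumerate}
\end{cor}

\begin{rem}
Informally, about $ne^{-\kappa}$ increments contain no jump, and they form a narrow Gaussian peak. About $ne^{-\kappa}r$ other increments fall under this peak because their jumps nearly cancel. The squared signal-to-noise ratio of the peak is therefore of order $N$.
\end{rem}

\begin{rem}
The estimator \eqref{bayes} is simultaneous and involves convolution powers, so it costs more to compute than the blockwise estimator of \cite{SWS}. We make no claim about the latter outside \eqref{old}. We also leave open the critical case $\lambda\sim\gamma_*n\log n$.
\end{rem}

\subsection{Examples}
In each example $\Theta_3$ is a compact convex subset of the natural parameter range.

\subsubsection{Normal distribution}
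For $\mathcal N(\alpha_1,\alpha_2)$, the derivatives in (A2) are polynomials in $z$, so (A2) holds. At the true parameter, $M_*=\exp\{-\alpha_1^2/(2\alpha_2)\}$. For this and any other law with mean zero, Jensen's inequality gives $M_*=1$ and $\gamma_*=3/4$.

\subsubsection{Gamma distribution}
For $f_\alpha(z)\propto z^{\alpha_2-1}e^{-z/\alpha_1}$, the derivatives are linear combinations of $1$, $z$ and $\log z$. So (A2) holds for every shape $\alpha_2>0$. This includes exponential jumps, whereas \cite{SWS} takes $\alpha_2>1$. As for all positive jumps, $M_*=0$ and $\gamma_*=1$.

\subsubsection{Inverse Gaussian and other distributions}
For the inverse Gaussian, Weibull and log-normal families, the derivatives are polynomials in $(z,1/z)$, in $(z^{\mathrm{shape}},\log z)$ and in $\log z$, respectively. In each case (A2) holds and $\gamma_*=1$.

\section{Numerical values}
The table evaluates the constants for $\mathcal N(\alpha_1,1)$ jumps. The last column is the value of $\gamma$ at which the limit law in Corollary \ref{cor}(3) changes. The entries come from \eqref{gamma}; no simulation is involved.
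\begin{center}
\begin{tabular}{cccc}\hline
$|\alpha_1|$&$M_*$&$\gamma_*$&$1/(2M_*)$\\\hline
$0$&$1$&$0.750$&$0.500$\\
$0.5$&$0.882$&$0.797$&$0.567$\\
$1$&$0.607$&$0.934$&$0.824$\\
$\ge\sqrt{2\log2}$&$\le1/2$&$1$&not reached\\\hline
\end{tabular}
\end{center}

\section{Lemmas}
From now on (A1)--(A3) hold and $n$ is large. We also suppose that $a,b,c$ and their derivatives up to order two are bounded, and that $b,c$ are bounded away from zero. Section 6.1 justifies this.

Let $Q_\vartheta$ be the law of the Markov chain that starts at $\bar x_0$ and has transition density $q_{\theta,\tau\lambda}$. Given the current state $x$, we replace the next state $X'$ by $y=\sqrt n(X'-\Phi_h(x,\mu_0))/\eps$. This changes neither likelihood ratios nor Hellinger distances. The transition density becomes
\[
q=q^x_{w,\beta}=\varphi_w*\Pi=p\varphi_w+g,\qquad g=\varphi_w*G,\qquad p=e^{-\kappa\tau},
\]
where
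\[
w=(m,s)=\big(\sqrt n\{\Phi_h(x,\mu)-\Phi_h(x,\mu_0)\}/\eps,\ b(x,\sigma)\big).
\]
Here $\Pi$ is the compound Poisson law with L\'evy density $\nu(y)=\kappa\tau n^{-1/2}f_{x,\alpha}(y/\sqrt n)$. It consists of an atom $p$ at zero and a part with density $G$. We treat $w$ as a free variable in $\R\times[\inf b,\sup b]$ and put $w_0(x)=(0,b(x,\sigma_0))$. A dot denotes $\partial_\beta$, so that
\begin{equation}\label{J}
\JJ_\kappa(x)=\Big[\frac{\dot p^{\otimes2}}p+\int_{\{G>0\}}\frac{\dot G^{\otimes2}}G\Big]_{\beta=\beta_0}.
\end{equation}
In the expression $r/c$, the letter $c$ stands for $c(x,\alpha_0)$.

\begin{lem}\label{Ltv}
For $\theta\in\Theta$ and $\tau\le2$, we have $H^2(P_\vartheta,Q_\vartheta)\le C(1+\kappa)^3(n^{-1}+\eps^2\lambda)$. The bound tends to zero if $\lambda\le n^{1+o(1)}$.
\end{lem}

\begin{lem}\label{Lr}
We have $e^{-\kappa}r\le Cn^{-1/2}$. If $E=\R$ and $\kappa\to\infty$, then $\kappa^{-1}\log(\sqrt n\,r)\to M_*$.
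\end{lem}

\begin{lem}\label{Lg}
Let $\beta=\beta_0$. For suitable $C,\delta$, put $\iota_n=\{n(1+\kappa)\}^{-1}+\mathbf 1_{\{E\ne\R\}}(1+\kappa)^Cpn^{-\delta}$. Then, uniformly in $x$ and $w$,
\[
\int\frac{|\partial_wg|^2}g\le C\iota_n,\qquad
\sup_{|y-m|\le\log n}\big|\sqrt{g(y)}-\sqrt{pr/c}\big|^2\le C(\iota_n+n^{-1})\log n .
\]
\end{lem}

In Lemmas \ref{Lw}--\ref{LZ} we also assume (A4) and \eqref{sub}. Then
\begin{equation}\label{sizes}
n^{-1}\le\kappa\le1+\log\lambda,\qquad \lambda\le n^2,\qquad n^\delta\le N\le n,\qquad n/N\le C\lambda .
\end{equation}
The bound $N\ge n^\delta$ follows from Lemma \ref{Lr} along subsequences on which $\kappa/\log n$ converges. For the upper bounds on $\kappa$ and $n/N$, distinguish $\kappa\le1$ from $\kappa>1$. Define
\[
\Gamma_{x,w}=\partial_w\varphi_w\sqrt{\frac{1+r}{\varphi_w+r/c}},\qquad
B_x=\Big[\frac{\dot p}{\sqrt p}\sqrt{\varphi_{w_0(x)}}+\frac{\dot G}{\sqrt G}\Big]_{\beta=\beta_0},
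\]
with $0/0=0$.

\begin{lem}\label{Lw}
Let $\beta=\beta_0$. Uniformly in $x,w,w'$:
\begin{enumerate}
\item[(1)] $\|\sqrt{n/N}\,\partial_wq/\sqrt q-\Gamma_{x,w}\|_2\to0$;
\item[(2)] $\int|\partial_wg/q|^2q=o(N/n)$ and $\int|p\,\partial_w\varphi_w/q|^4q\le CN/n$;
\item[(3)] $H^2(q^x_{w,\beta_0},q^x_{w',\beta_0})\ge N(|w-w'|^2\wedge1)/(Cn)$.
\end{enumerate}
Moreover $|\Gamma_{x,w}(y)|\le C(1+|y-m|^2)\sqrt{\varphi_w(y)}$, and $(x,w)\mapsto\Gamma_{x,w}\in L^2$ is uniformly continuous, uniformly in $n$.
\end{lem}

\begin{lem}\label{Lb}
For each $\delta>0$ there is $\delta'>0$ with the following property. If $|x'-x|+|w-w_0(x)|+|\beta-\beta_0|\le\lambda^{-\delta}$ and $q=q^{x'}_{w,\beta}$, then
\[
\Big\|\frac{\dot q}{\sqrt q}-B_x\Big\|_2^2+\Big|\int B_x^{\otimes2}-\JJ_\kappa(x)\Big|+\Big|\int B_x\Gamma_{x,w_0(x)}^\top\Big|^2\le\kappa\lambda^{-\delta'} .
\]
\end{lem}

Call $(x_1,\dots,x_n)$ a \emph{design} if $|x_k-\bar x^n_{t_{k-1}}|\le\lambda^{-\delta_0}$ for all $k$. Let $\Omega_n$ be the event that $(X_{t_0},\dots,X_{t_{n-1}})$ is a design. We use the coordinate $u=(u^\mu,u^\sigma,u^\beta)=\II_n^{1/2}(\vartheta-\vartheta_0)$. The domain of integration in \eqref{bayes} corresponds to a convex set $U_n$. Given a design, let $q_{k,u}$ be the transition density from $x_k$, and put $\HH^2(u,v)=\sum_kH^2(q_{k,u},q_{k,v})$.

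\begin{lem}\label{Lid}
The eigenvalues of $\II^\mu$ and $\II^\sigma$ are of exact order $N/(n\eps^2)$ and $N$, respectively. For unit vectors $v$, we have $\lambda\preceq v^\top\II^\beta v\le C\lambda$, and $v^\top\II^\beta v\ge\lambda/C$ if $\kappa$ is bounded. Uniformly over designs and $u\in U_n$ with $|u|\ge2$,
\begin{equation}\label{global}
|u|\wedge N\preceq\HH^2(u,0).
\end{equation}
\end{lem}

\begin{lem}\label{LZ}
Let $Z_n(u)=dQ_\vartheta/dQ_{\vartheta_0}$ and $\bar Z_n=Z_n\mathbf 1_{\Omega_n}$. Every ball lies in $U_n$ for large $n$, and under $Q_{\vartheta_0}$ the following hold.
\begin{enumerate}
\item[(1)] For each $u$, $\log Z_n(u)=u\cdot\Delta_n-|u|^2/2+o_p(1)$, where $\Delta_n\ind\mathcal N(0,\mathrm{Id})$.
\item[(2)] For each $L$ and all large $n$, $\EE\bar Z_n(u)^{1/2}\le C_L(1+|u|)^{-L}$ on $U_n$.
\item[(3)] Uniformly in $R\ge1$ and $u,v\in U_n$ with $|u|,|v|\le R$,
\[
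\EE|\bar Z_n(u)-\bar Z_n(v)|\le CR^C|u-v|+o(1)R^{-d-7}.
\]
\end{enumerate}
\end{lem}

The last lemma is elementary and independent of the others.

\begin{lem}\label{Lel}
(1) Let $V$ have a density $f$ that is positive and $C^1$ on $\R$ or $(0,\infty)$ and zero elsewhere, with $\int(1+z^2)(1+|zf'/f|^2)f\le C_0$. Let $\Upsilon$ be $C^1$ with $\Upsilon(0)=0$, $1/C_0\le\Upsilon'\le C_0$ and $|\Upsilon'(z)-1|\le\zeta(1+|z|)$. Then the laws of $\Upsilon(V)$ and $\Upsilon^{-1}(V)$ are within Hellinger distance $C\zeta$ of that of $V$, where $C$ depends only on $C_0$.

(2) Let $g_1,g_2\ge0$ and $\int|\psi_i|^4g_i\le A$ for $i=1,2$. Suppose that $\|g_1-g_2\|_1+\|\psi_1g_1-\psi_2g_2\|_1\le A\zeta$ with $\zeta\le1$. Then $\|\psi_1\sqrt{g_1}-\psi_2\sqrt{g_2}\|_2^2\le CA\sqrt\zeta$.
\end{lem}

\section{Proofs}
\subsection{Preliminaries for the proofs}
\paragraph{Localization.}
Compose the state argument of $a,b,c$ with a smooth compactly supported function that is the identity within distance $2$ of $\{\bar x_t:0\le t\le1\}$. The new coefficients satisfy the convention of Section 5. For the new equation, compensate the jumps and apply the inequalities of Doob and Gronwall. Under $P_\vartheta$ with $\tau\le2$, this gives
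\begin{equation}\label{tube}
\sup_t|X_t-\bar x^n_t|=O_p\big(\eps\sqrt\lambda+|\mu-\mu_0|+\eps\lambda|\beta-\beta_0|\big).
\end{equation}
The right side tends to zero for every law that appears in Theorems \ref{main} and \ref{lower}; for the local alternatives, use Lemma \ref{Lid}, \eqref{sizes} and (A3). So, with probability tending to one, the old and new solutions coincide, and so do the old and new functions $\Psi_n$. It is therefore enough to treat the new equation. By \eqref{tube} and (A3), $P_{\vartheta_0}(\Omega_n)\to1$.

\paragraph{The jump density.}
By (A2) and H\"older's inequality, the first and second derivatives of $\log f_{x,\alpha}$ formed from $\partial_x,\partial_\alpha,D$ have bounded moments of every order under $f_{x,\alpha}$. Hence $\psi=f_{x,\alpha}$ and $\psi=\partial_\alpha f_{x,\alpha}$ are Lipschitz in $(x,\alpha)$ as elements of $L^1$. They also satisfy
\begin{equation}\label{shift}
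\|\psi(\cdot+t)-\psi\|_1\le C|t|^\delta .
\end{equation}
For $E=\R$ this holds because $\|\psi'\|_1\le C$. For $E=(0,\infty)$ and $0<t<1$, the region $z>\sqrt t$ contributes at most $\sqrt t\|D\psi\|_1$. The rest contributes at most $2\int_0^{2\sqrt t}|\psi|\le Ct^{\eta/4}$, by the Cauchy--Schwarz and Markov inequalities.

\paragraph{The compound Poisson law.}
The convolution exponential is smooth on finite measures. Therefore $G$ is $C^1$ in $\beta$ with values in $L^1$, and $\dot G=\dot\nu*\Pi-(\int\dot\nu)G$. For each $y$, $q(y)$ is positive and $C^1$ in $(w,\beta)$. We may thus bound $L^2$ increments of $\sqrt q$ by integrating derivatives along segments.

For two sets of parameters, coupling the Poisson measures gives $\|\Pi_1-\Pi_2\|_1\le2\|\nu_1-\nu_2\|_1$. Consequently, on $\{\tau\le2\}$,
\begin{gather}
(x,\beta)\mapsto(G,\dot G)\in L^1\text{ is Lipschitz with constant }C\kappa(1+\kappa),\label{Glip}\\
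\|G(\cdot+t)-G\|_1+\|\dot G(\cdot+t)-\dot G\|_1\le C\kappa(1+\kappa)|t/\sqrt n|^\delta .\label{Gshift}
\end{gather}
Since $\int_y^{y+t}G=\int_y^\infty\{G-G(\cdot+t)\}$, the last bound also applies to the mass that $G$, and hence $g$, gives to any interval of length $|t|$.

If the $j$ jumps $z_i\sim f_{x,\alpha}$ were observed, the score for $\beta$ would be
\[
\Sigma=\Big(\sum_{i\le j}\partial_\alpha\log f_{x,\alpha}(z_i),\ j/\tau-\kappa\Big).
\]
This is a centred compound Poisson vector, so
\begin{equation}\label{Sigma}
\EE|\Sigma|^2\le C\kappa(\tau+1/\tau),\qquad \EE|\Sigma|^4\le C\kappa(1+\kappa)\ \text{ if }1/2\le\tau\le2 .
\end{equation}
The ratios $\dot q/q$, $\dot g/g$, $\dot G/G$ and $\dot p/p$ are conditional expectations of $\Sigma$. By Jensen's inequality, \eqref{Sigma} bounds their moments against $q,g,G,p$ respectively. In particular $|\JJ_\kappa|\le C\kappa$.

\paragraph{Markov chains.}
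Take two chains with the same starting point and kernels $\mathsf P_k,\mathsf Q_k$. Integrating backwards, their Hellinger affinity is at least the product of the infima of the one-step affinities. Hence their laws satisfy
\begin{equation}\label{chain}
\tfrac14\|\mathsf P-\mathsf Q\|_1^2\le H^2(\mathsf P,\mathsf Q)\le\sum_k\sup_xH^2(\mathsf P_k(x,\cdot),\mathsf Q_k(x,\cdot)).
\end{equation}

\subsection{Proof of the main theorems}
\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{Lid}, \eqref{sizes} and (A3) give $\II_n^{-1}\to0$. By Lemma \ref{Ltv} we may work under $Q_{\vartheta_0}$, and $Q_{\vartheta_0}(\Omega_n)\to1$. For fixed $u$, the same lemma shows that $dP_\vartheta/dQ_{\vartheta_0}-Z_n(u)$ and $dP_{\vartheta_0}/dQ_{\vartheta_0}-1$ tend to zero in $L^1(Q_{\vartheta_0})$. So \eqref{LAN} follows from Lemma \ref{LZ}(1).

For an integer $R\ge1$, let $\mathcal S_R=U_n\cap\{R-1\le|u|<R\}$. Divide $\mathcal S_R$ into at most $CR^{(A+1)(d+1)}$ cells of diameter at most $R^{-A}$, and choose a point $u_i$ in each. Fix $A$ so large that the bound of Lemma \ref{LZ}(3) is at most $CR^{-d-7}$ within a cell. Subadditivity of the square root, Jensen's inequality and Lemma \ref{LZ}(2) with $L$ large give
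\[
\EE\Big(\int_{\mathcal S_R}\bar Z_n\Big)^{1/2}\le\sum_i\EE\bar Z_n(u_i)^{1/2}+(CR^{d+1}R^{-d-7})^{1/2}\le CR^{-3}.
\]
Summing over shells, we obtain for all large $n$
\[
\EE\Big(\int_{U_n\cap\{|u|\ge R\}}(1+|u|)\bar Z_n(u)\,du\Big)^{1/2}\le CR^{-3/2}.
\]
On a fixed ball, a fine finite partition and Lemma \ref{LZ}(1),(3) show that the integral of $|\bar Z_n(u)-e^{u\cdot\Delta_n-|u|^2/2}|$ tends to zero in probability. As a function of $u$, the prior is bounded and tends to $\varpi(\theta_0)>0$ locally uniformly. Since $\Delta_n$ is tight,
\[
\II_n^{1/2}(\widehat\vartheta-\vartheta_0)=\frac{\int_{U_n}uZ_n\varpi\,du}{\int_{U_n}Z_n\varpi\,du}
=\frac{\int ue^{u\cdot\Delta_n-|u|^2/2}du}{\int e^{u\cdot\Delta_n-|u|^2/2}du}+o_p(1)=\Delta_n+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{Ltv} and \eqref{chain}, it suffices to show that $n\int(\partial_sq)^2/q\to0$ uniformly in $x$ and $s$, for $m=0$ and $\beta=\beta_0$. Passing to a subsequence, let $\kappa/\log n\to\gamma\in(\gamma_*,\infty]$. If $E\ne\R$, then $\gamma>1$. So $n\iota_n\to0$ for either choice of $E$. By Lemma \ref{Lg}, it remains to treat
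\[
T_n=n\int p^2(\partial_s\varphi_w)^2/q .
\]
As $q\ge p\varphi_w$, we have $T_n\le Cnp$, which tends to zero if $\gamma>1$.

Let $\gamma\le1$. Then $E=\R$ and $\gamma(1+M_*)>3/2$, so $\gamma M_*>1/2$. Lemma \ref{Lr} gives $r=n^{\gamma M_*-1/2+o(1)}$, whence $npr\ge n^\delta$. By Lemma \ref{Lg}, $q\ge g\ge pr/C$ on $|y|\le\log n$. Using $q\ge p\varphi_w$ elsewhere, we get
\[
T_n\le Cnp/r+o(1)=n^{3/2-\gamma(1+M_*)+o(1)}+o(1)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma \ref{Lr} gives the order of $N$. It also gives $r\to0$ in (1), in (2), and in (3) when $\gamma M_*<1/2$, and $r\to\infty$ when $\gamma M_*>1/2$. The functions $K_i$ are continuous, with $K_1(0)=1$ and $K_2(0)=2$. By monotone convergence, $vK_1(v)\to1/(4\sqrt\pi)$ and $vK_2(v)\to3/(8\sqrt\pi)$ as $v\to\infty$. This identifies the first two blocks.

If $\kappa\to0$, then $\|G-\nu\|_1+\|\dot G-\dot\nu\|_1\le C\kappa^2$ and $|\dot p|^2/p\le\kappa^2$. Lemma \ref{Lel}(2) with $A=C\kappa$ gives $\JJ_\kappa=\int\dot\nu^{\otimes2}/\nu+o(\kappa)$ uniformly in $x$. It also shows that $\kappa^{-1}\int\dot\nu^{\otimes2}/\nu$, which does not depend on $n$, is continuous in $x$. Thus $\II^\beta/\lambda\to\diag(I_3,1)$. In case (2), the same lemma and \eqref{Glip} show that $\JJ_\kappa(x)$ is continuous in $(\kappa,x)$. The limit is positive definite by Lemma \ref{Lid}.
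\end{proof}

\subsection{Proof of Lemmas \ref{Ltv}--\ref{Lg}}
\begin{proof}[Proof of Lemma \ref{Ltv}]
We suppress the parameters. Start at $x$ and condition on the number $j$ and the times of the jumps in $[0,h]$. Put $R_t=\Phi_{h-t}(X_t)$, so that $R_0=\Phi_h(x)$ and $R_h=X_h$. Then $R_h-R_0$ is a sum of $2j+1$ successive increments: $j$ jumps and $j+1$ continuous pieces. In \eqref{euler} these correspond to independent variables, namely $\eps c(x)V$ for a jump and $\eps b(x)\sqrt t\,\xi$ for a piece of duration $t$. We claim that, given the state $x'$ of $X$ at the beginning of an increment, the two laws of that increment are at Hellinger distance at most
\begin{equation}\label{piece}
C\zeta,\qquad\text{where }\zeta=|x'-x|+h+\eps\sqrt h .
\end{equation}

A jump of $R$ at time $t$ is $\Phi_{h-t}(x'+\eps c(x')V)-\Phi_{h-t}(x')=:\eps c(x)\Upsilon(V)$. Since $\partial_x\Phi_{h-t}=1+O(h)$, Lemma \ref{Lel}(1) gives \eqref{piece}.

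Now take a continuous piece on $[t',t'+t]$. It\^o's formula and the identity $\partial_s\Phi_s=a\,\partial_x\Phi_s$ give
\[
dR_s=\eps\tilde b(s,R_s)\,dW_s+\eps^2\tilde a(s,R_s)\,ds,\qquad \tilde b(s,\cdot)=(b\,\partial_x\Phi_{h-s})\circ\Phi_{h-s}^{-1}.
\]
Here $\tilde a$ is bounded, and $\tilde b$ is bounded above and away from zero and has bounded continuous first derivatives. Let $F(s,y)=\int_{R_{t'}}^ydv/(\eps\tilde b(s,v))$ and $F_s=F(s,R_s)$. Then $dF_s=dW_s+\omega_s\,ds$ with $|\omega_s|\le C(|F_s|+\eps)$. Gronwall's inequality gives $\EE\int\omega_s^2ds\le C(h^2+\eps^2h)$. By Girsanov's theorem, this bounds the relative entropy of the law of $F_{t'+t}/\sqrt t$ with respect to $\mathcal N(0,1)$, and hence their squared Hellinger distance.

The increment of $R$ equals $\eps b(x)\sqrt t\,\Upsilon^{-1}(F_{t'+t}/\sqrt t)$, where now
\[
\Upsilon(z)=t^{-1/2}F\big(t'+t,\ R_{t'}+\eps b(x)\sqrt t\,z\big).
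\]
We have $\Upsilon(0)=0$ and $\Upsilon'(z)=b(x)/\tilde b(t'+t,R_{t'}+\eps b(x)\sqrt t\,z)$. As $\tilde b(t',R_{t'})=b(x')+O(h)$, it follows that $|\Upsilon'(z)-1|\le C\zeta(1+|z|)$. Lemma \ref{Lel}(1) with $f=\varphi$ completes the proof of \eqref{piece}.

Given the jump times, $\EE\sup_{t\le h}|X_t-x|^2\le C(h^2+\eps^2h+\eps^2j^2)$. Replace the increments by their independent counterparts one at a time, starting from the last. By \eqref{piece}, each replacement moves the joint law by at most $C(h+\eps\sqrt h+\eps j)$ in Hellinger distance. By the triangle inequality and the convexity of $H^2$, the two transition kernels satisfy
\[
H^2\le C\,\EE\big[(1+j)^2(h^2+\eps^2h+\eps^2j^2)\big]\le C(1+\kappa)^3(h^2+\eps^2\kappa).
\]
Now apply \eqref{chain}. If $\lambda\le n^{1+o(1)}$, then $1+\kappa$ is both $n^{o(1)}$ and $\lambda^{o(1)}$, and (A3) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lr}]
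Let $E=\R$, $f=f_{\alpha_0}$ and $M(t)=\int e^{tz}f$. Since $f'\in L^1$, we have $f^{*j}(0)\le\sup f<\infty$, which proves the first claim. For the second it suffices to show that $f^{*j}(0)^{1/j}\to M_*$. We use the tilting and truncation argument from Cram\'er's theorem.

Let $M(t)<\infty$ and $0<\rho<1$. By H\"older's inequality and (A2), $e^{\rho tz}f(z)$ has an integrable derivative, so it is bounded. Hence
\[
f^{*j}(0)=(e^{\rho t\cdot}f)^{*j}(0)\le CM(\rho t)^{j-1}\le CM(t)^{\rho(j-1)} .
\]
This gives $\limsup f^{*j}(0)^{1/j}\le M_*$.

Next let $t_A$ minimize $M_A(t)=\int_{-A}^Ae^{tz}f$. The density $\tilde f=e^{t_Az}f\mathbf 1_{[-A,A]}/M_A(t_A)$ is bounded and has mean zero. By the local limit theorem for bounded densities with finite variance \cite[Chapter VII]{P}, $\sqrt j\,\tilde f^{*j}(0)$ has a positive limit. As $f^{*j}(0)\ge M_A(t_A)^j\tilde f^{*j}(0)$, the lower limit of $f^{*j}(0)^{1/j}$ is at least $\bar M=\sup_AM_A(t_A)$. The nonempty compact sets $\{M_A\le\bar M\}$ decrease in $A$, so they have a common point $t$. Monotone convergence gives $M_*\le M(t)\le\bar M$.
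\end{proof}

\begin{proof}[Proof of Lemma \ref{Lg}]
Let $\mathsf I(\psi)=\int(\psi')^2/\psi$. This functional is homogeneous and subadditive. It does not increase under convolution with a probability law, and Stam's inequality \cite{St} gives $\mathsf I(f^{*j})\le\mathsf I(f)/j$ for a density $f$. We also use \cite[Theorem 1.3]{BCG}: if a density $f$ has finite variance and its characteristic function is $O(|t|^{-\delta})$, then $\mathsf I(f^{*j_0})<\infty$ for some $j_0$. This applies to $f=f_{\alpha_0}$ by \eqref{shift}, because its characteristic function is bounded by $\frac12\|f(\cdot+\pi/t)-f\|_1$. If $E=\R$, (A2) allows $j_0=1$.

Write $F=\nu/\kappa$, so that $G=\sum_{j\ge1}p\kappa^jF^{*j}/j!$. For $j\ge j_0$, scaling gives $\mathsf I(F^{*j})\le C/(nj)$. For $1\le j<j_0$, put $\psi=\varphi_w*F$. Since $\int\varphi_w'=0$, \eqref{shift} gives $\|\psi'\|_1\le Cn^{-\delta}$, while $\int|\psi'/\psi|^4\psi\le C$ by Jensen's inequality. By H\"older's inequality,
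\[
\mathsf I(\varphi_w*F^{*j})\le\mathsf I(\psi)\le C\|\psi'\|_1^{2/3}.
\]
Summing over $j$ yields $\mathsf I(g)\le C\iota_n$, and also $\mathsf I(G)\le C\iota_n$ if $E=\R$. This settles $\partial_mg=-g'$.

Take $m=0$ and $\bar\varphi=\varphi_{(0,s/\sqrt2)}$. Then $\partial_sg=s\,\bar\varphi'*(\bar\varphi*G)'$. By the Cauchy--Schwarz inequality and the preceding argument, $\int(\partial_sg)^2/g\le s^2\mathsf I(\bar\varphi)\mathsf I(\bar\varphi*G)\le C\iota_n$.

For the second bound, use $|\sqrt{\psi(y)}-\sqrt{\psi(y')}|^2\le\mathsf I(\psi)|y-y'|$. If $E=\R$, apply it to $G$, noting that $G(0)=pr/c$ and that $\sqrt{g(y)}$ is the $L^2$ norm of the random variable $\sqrt{G(y-s\xi)}$. If $E=(0,\infty)$, apply it to $g$ with $y'=-\log n$, where $g(y')\le\varphi_w(y')\le C/n$.
\end{proof}

\subsection{Proof of Lemmas \ref{Lw}--\ref{Lel}}
\begin{proof}[Proof of Lemma \ref{Lw}]
The function $\bar q=(\varphi_w+r/c)/(1+r)$ satisfies $\varphi_w/C\le\bar q\le C$, which gives the bound on $\Gamma$. By dominated convergence, $\Gamma$ is an $L^2$-continuous function of $(m,s,c,r/(1+r))$. The variable $m$ acts by translation and the others stay in a compact set, so the continuity is uniform.

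By \eqref{sizes}, and because $N=np$ when $E\ne\R$, we have $\iota_n+1/n\le n^{-\delta}N/n$. Lemma \ref{Lg} now gives the first part of (2). Take $m=0$ and put $\tilde q=q/\{p(1+r)\}$, so that
\[
\sqrt{n/N}\,p\,\partial_w\varphi_w/\sqrt q=\partial_w\varphi_w/\sqrt{\tilde q}.
\]
On $|y|\le\log n$, Lemma \ref{Lg} shows that $\tilde q-\bar q\to0$ uniformly. There we also have $\tilde q\ge\varphi_w/C$: this is clear if $r\le1$, and $\bar q\ge1/C$ if $r>1$. On $|y|>\log n$, use $\tilde q\ge\varphi_w/(1+r)\ge\varphi_w/n$ and the Gaussian tail. Dominated convergence, along subsequences on which $(s,c,r/(1+r))$ converges, proves (1). The same bounds give the second part of (2), because $|p\,\partial_w\varphi_w/q|\le C(1+y^2)$.

Write $q_w=q^x_{w,\beta_0}$. Integrating (1) gives, in $L^2$,
\[
\sqrt{n/N}(\sqrt{q_w}-\sqrt{q_{w'}})=\mathcal D(w,w')+o(1)|w-w'|,
\]
where $\mathcal D(w,w')=\sqrt{1+r}\,(\sqrt{\varphi_w+r/c}-\sqrt{\varphi_{w'}+r/c})$. The bounds on $\bar q$ imply
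\[
|\varphi_w-\varphi_{w'}|/C\le|\mathcal D(w,w')|\le C(\sqrt{\varphi_w}+\sqrt{\varphi_{w'}}).
\]
Since $\|\varphi_w-\varphi_{w'}\|_2\ge(|w-w'|\wedge1)/C$, (3) follows for $|m-m'|\le K$ with any fixed $K$. For $|m-m'|>K$, put $\mathsf e=(1,0)$. Translation invariance gives
\[
2H(q_w,q_{w'})\ge\big\|(\sqrt{q_{w+\mathsf e}}-\sqrt{q_w})-(\sqrt{q_{w'+\mathsf e}}-\sqrt{q_{w'}})\big\|_2 .
\]
The functions $\mathcal D(w+\mathsf e,w)$ and $\mathcal D(w'+\mathsf e,w')$ have norms at least $1/C$, and their inner product tends to zero as $K\to\infty$, uniformly in $n$. For $K$ large, the right side is thus at least $\sqrt{N/n}/C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lb}]
Call a quantity \emph{small} if it is $O(\kappa\lambda^{-\delta'})$ for some $\delta'>0$. By \eqref{sizes}, powers of $1+\kappa$ do not affect smallness, and $\kappa n^{-\delta}$ is small.

For $A_1,A_2\ge0$ we have $(A_1/\sqrt{A_1+A_2}-\sqrt{A_1})^2\le A_1\wedge A_2$. Since $|\dot p/p|=\kappa$,
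\[
\Big\|\frac{\dot q}{\sqrt q}-\frac{\dot p}{\sqrt p}\sqrt{\varphi_w}-\frac{\dot g}{\sqrt g}\Big\|_2^2\le2\int\big(\kappa^2+|\dot g/g|^2\big)(g\wedge p\varphi_w).
\]
The integral of $g\wedge p\varphi_w$ is small: use \eqref{Gshift} on $|y|\le\log n$ and the Gaussian tail elsewhere. By the Cauchy--Schwarz inequality and \eqref{Sigma}, the right side is small.

Next, $\dot p\sqrt{\varphi_w/p}$ differs from the first term of $B_x$ by at most $C\kappa(1+\kappa)\lambda^{-\delta}$ in $L^2$. By \eqref{Glip} and \eqref{Gshift}, the $L^1$ distance between $(g,\dot g)$ at $(x',w,\beta)$ and $(G,\dot G)$ at $(x,\beta_0)$ is small. Lemma \ref{Lel}(2) with $A=C\kappa(1+\kappa)$ then shows that $\|\dot g/\sqrt g-\dot G/\sqrt G\|_2^2$ is small. This bounds the first term of the statement.

By \eqref{Gshift} and \eqref{Sigma}, $\int_{|y|\le\log n}|\dot G|^2/G$ is small. Hence the squared inner products of $\dot G/\sqrt G$ with $\sqrt{\varphi_{w_0}}$ and with $\Gamma_{x,w_0}$, which have Gaussian tails, are small. With \eqref{J}, this bounds the second term.

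Finally, $|\int\Gamma_{x,w}\sqrt{\varphi_w}|\le C\sqrt r$. This is clear for $r\ge1$. For $r<1$ it follows from $\int\partial_w\varphi_w=0$ and $0\le1-\sqrt{\varphi_w/(\varphi_w+v)}\le\sqrt{v/\varphi_w}$. So the squared inner product of $\Gamma_{x,w_0}$ with the first term of $B_x$ is at most $C\kappa^2pr\le C\kappa^2n^{-1/2}$, by Lemma \ref{Lr}. This is small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lid}]
The claims on $\II^\mu$ and $\II^\sigma$ follow from (A4), because $(1+v)K_i(v)$ is bounded above and away from zero. The upper bound on $\II^\beta$ follows from \eqref{Sigma}.

\emph{Step 1: separation of the coefficients.} Let $[\psi]_T$ be the uniform distance on $[-T,T]$ from $\psi$ to the complex polynomials of degree at most two. Let $w_k=(m_k,s_k)$ be the value of $w$ at $x_k$. We claim that, for every design and every parameter, each of the inequalities
\begin{equation}\label{sep}
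\begin{gathered}
|m_k|\ge\frac{|\mu-\mu_0|}{C\eps\sqrt n},\qquad |s_k-b(x_k,\sigma_0)|\ge\frac{|\sigma-\sigma_0|}C,\\
[\tau\chi_{x_k,\alpha}-\chi_{x_k,\alpha_0}]_T\ge\frac{|\beta-\beta_0|}C
\end{gathered}
\end{equation}
holds for at least $n/C$ indices $k$. Here $T$ is a suitable constant if $\kappa$ is bounded. If $\kappa$ is unbounded, any $T>0$ is allowed, with $C$ depending on $T$.

Write $\mu=\mu_0+\varrho v$ with $|v|=1$ and $\varrho\ge0$. The quotient $|a(x,\mu)-a(x,\mu_0)|/\varrho$ extends continuously to $\varrho=0$. By (A4), its maximum along $\bar x_t$ is positive for every $(v,\varrho)$, so it is bounded below by compactness. By uniform continuity, the quotient is bounded below at $n/C$ points of any design. Since
\begin{equation}\label{dm}
\partial_\mu m=\{\partial_\mu a(x,\mu)+O(h)\}/(\eps\sqrt n),
\end{equation}
the first inequality follows. The second is proved in the same way.

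For the third, note that $[\chi_{x,\alpha}]_T>0$, because the fourth derivative of $\chi_{x,\alpha}$ at zero is positive. By compactness, $[\chi_{x,\alpha}]_T$ is bounded below. So the inequality holds for all $k$ when $\tau$ exceeds some $K$, and one $K$ serves for all $T\ge1$.

For $\beta=\beta_0+\varrho v\in\Theta_3\times[0,K]$, consider $\psi_x=(\tau f_{x,\alpha}-f_{x,\alpha_0})/\varrho\in L^1$, extended continuously to $\varrho=0$. It cannot vanish along the whole path $\bar x_t$. Otherwise integration would show that the last coordinate of $v$ is zero, and (A4) would be contradicted. If $\psi_x\ne0$, its Fourier transform $\hat\psi_x$ is nonzero and vanishes at infinity, so it is not a polynomial. Thus $[\hat\psi_x]_T>0$ for large $T$, and by compactness one $T$ serves for all $(v,\varrho)$.

If $\kappa$ is unbounded, then by (A2) $\hat\psi_x$ is either analytic in a strip, or the continuous boundary value of a function analytic in the upper half-plane. By the identity theorem and the reflection principle, it cannot agree with a polynomial on any interval. So every $T>0$ serves. The argument used for $a$ now finishes the proof of \eqref{sep}.

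\emph{Step 2: the jump parameters.} Put $L=C_Te^{C\kappa T^2}$, where $C$ does not depend on $T$. If $\kappa$ is bounded, so is $L$. Otherwise \eqref{sizes} shows that, for any $\eta>0$, a small $T$ gives $L\le\lambda^\eta$ for large $n$.

Under $q^x_{w,\beta}$, the characteristic function of $y/\sqrt n$ is
\[
\exp\{itm/\sqrt n-s^2t^2/(2n)+\kappa\tau(\chi_{x,\alpha}(t)-1)\}.
\]
At the true parameter its modulus on $[-T,T]$ is at least $e^{-C\kappa T^2}$. Let $\Lambda(t)$ be the difference of the exponents for $q_{k,u}$ and $q_{k,0}$, and let $H_k=H(q_{k,u},q_{k,0})$. For $|t|\le T$, the function $\psi(y)=e^{ity/\sqrt n}-1$ satisfies $|\psi|\le2$ and $\int|\psi|^2q_{k,0}\le C_T\kappa$. From the identity $q-q_0=2\sqrt{q_0}(\sqrt q-\sqrt{q_0})+(\sqrt q-\sqrt{q_0})^2$ we get
\[
\sup_{|t|\le T}|e^{\Lambda(t)}-1|\le L(\sqrt\kappa H_k+H_k^2).
\]
Now $\Lambda$ is continuous, $\Lambda(0)=0$, and $|e^z-1|\ge|z|/4$ for $|z|\le1$. So the left side is at least $\frac14([\Lambda]_T\wedge1)$. The Gaussian terms are a quadratic polynomial, and hence $[\Lambda]_T=\kappa[\tau\chi_{x_k,\alpha}-\chi_{x_k,\alpha_0}]_T$. With $\varrho=|\beta-\beta_0|$, \eqref{sep} gives $H_k^2\ge\min\{\kappa\varrho^2,\kappa\varrho,1,1/\kappa\}/(C_TL^2)$ for $n/C_T$ indices. Therefore, whatever $\mu$ and $\sigma$ are,
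\begin{equation}\label{betalow}
\mathsf D:=\min\{\lambda\varrho^2,\lambda\varrho,n\}\preceq\HH^2(u,0).
\end{equation}

Similarly, differentiate $\int\psi G=e^{\kappa\tau(\chi_{x,\alpha}(t)-1)}-1$ at $\beta_0$ in a unit direction $v$. The Cauchy--Schwarz inequality gives
\[
\kappa\,[v\cdot\partial_\beta(\tau\chi_{x,\alpha})]_T\le L\sqrt\kappa\,(v^\top\JJ_\kappa(x)v)^{1/2}.
\]
Letting $\beta\to\beta_0$ along $v$ in \eqref{sep}, we obtain $\sum_kv^\top\JJ_\kappa(x_k)v\ge\lambda/(C_TL^2)$. Averaging over the designs $x_k=\bar x^n_{t_{k-1}+t}$, $0\le t\le h$, gives the lower bounds on $\II^\beta$.

\emph{Step 3: all parameters.} We have $\sum_kH^2(q^{x_k}_{w_k,\beta},q^{x_k}_{w_k,\beta_0})\le C\mathsf D$. Indeed, each term is at most $2$. It is at most $C\kappa\varrho$ by the coupling bound, and at most $C\kappa\varrho^2$ for $\varrho\le1/2$ by \eqref{Sigma}. Now use \eqref{sep} and Lemma \ref{Lw}(3), then the triangle inequality, then \eqref{betalow}:
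\[
(|u^\mu|^2+|u^\sigma|^2)\wedge N\le C\sum_kH^2(q^{x_k}_{w_k,\beta_0},q_{k,0})\le C\{\HH^2(u,0)+\mathsf D\}\preceq\HH^2(u,0).
\]
Since $|u^\beta|\le C\sqrt\lambda\varrho$, we also have $\min\{|u^\beta|^2,|u^\beta|,N\}\le C\mathsf D$. These bounds and \eqref{betalow} prove \eqref{global}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LZ}]
All deterministic estimates below are uniform over designs.

\emph{Step 1: local expansion.} By Lemma \ref{Lid}, \eqref{sizes} and \eqref{dm},
\[
|\mu-\mu_0|\le C\eps\sqrt\lambda|u|,\quad |\sigma-\sigma_0|\le CN^{-1/2}|u|,\quad |\beta-\beta_0|\preceq\lambda^{-1/2}|u|,\quad |\partial_uw_k|\le CN^{-1/2}.
\]
So we can fix a small $\delta>0$ with the following properties. The ball $|u|\le\lambda^\delta$ lies in $U_n$, and $\vartheta\to\vartheta_0$ uniformly on it. On this ball Lemma \ref{Lb} applies with $x'=x_k$, and with $x=x_k$ or $x=\bar x^n_t$, $t\in[t_{k-1},t_k]$.

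Put $A_k=\partial_uq_{k,u}/\sqrt{q_{k,u}}$ at $u=0$, and $u^\circ=(u^\mu,u^\sigma,0)$. There is $\delta_2>0$ such that, for $u,v$ in the ball,
\begin{align}
&\sum_k\big\|\sqrt{q_{k,u}}-\sqrt{q_{k,u^\circ}}-\tfrac12(u-u^\circ)\cdot A_k\big\|_2^2\le\lambda^{-2\delta_2}|u|^2,\label{e1}\\
&\sum_k\big\|\sqrt{q_{k,u^\circ}}-\sqrt{q_{k,v^\circ}}-\tfrac12(u^\circ-v^\circ)\cdot A_k\big\|_2^2\le o(1)|u-v|^2,\label{e2}\\
&\sum_k\int A_k^{\otimes2}\to\mathrm{Id}.\label{e3}
\end{align}
For \eqref{e1}, integrate the first bound of Lemma \ref{Lb} from $\beta_0$ to $\beta$. The sum is then at most $C\lambda^{1-\delta'}|\beta-\beta_0|^2$. For \eqref{e2}, integrate Lemma \ref{Lw}(1). Here we use the continuity of $\Gamma$, and the fact that $\sqrt N\partial_uw_k$ is bounded and varies by $o(1)$ on the ball.

For \eqref{e3}, parity gives $\int\Gamma_{x,w}^{\otimes2}=(1+r)s^{-2}\diag(K_1(rs/c),K_2(rs/c))$. By Lemma \ref{Lw}(1), \eqref{dm} and Riemann summation, the $(\mu,\sigma)$ block tends to the identity. By Lemma \ref{Lb} with $x=\bar x^n_t$, the sum of the matrices $\int\dot q^{\otimes2}/q$ equals $\II^\beta+O(\lambda^{1-\delta'/2})$. So the $\beta$ block also tends to the identity. In the off-diagonal block, the Cauchy--Schwarz inequality lets us replace the derivatives by their approximations $\Gamma$ and $B$ with error $o(1)$. By the third bound of Lemma \ref{Lb}, what remains is
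\[
\preceq n\cdot n^{-1/2}\lambda^{-1/2}(\kappa\lambda^{-\delta'})^{1/2}=\lambda^{-\delta'/2}.
\]

\emph{Step 2: proof of (1).} This is Le Cam's argument for differentiability in quadratic mean. Write $\EE_{k-1}$ for conditional expectation given the observations up to $t_{k-1}$. Let $S_k$ be the $u$-gradient at $0$ of the $k$th log transition density, and let $\Delta_n=\sum_kS_k$. The $S_k$ are martingale differences. Since $Q_{\vartheta_0}(\Omega_n)\to1$, \eqref{e3} gives $\sum\EE_{k-1}S_k^{\otimes2}\to\mathrm{Id}$ in probability.

By \eqref{Sigma}, the conditional fourth moments of the $\beta$ components have sum $\preceq1/\lambda$. By Lemma \ref{Lw}(2), the other components split into two parts. For one part the conditional second moments have sum $o(1)$, and for the other the conditional fourth moments have sum $O(1/N)$. So the conditional Lindeberg condition holds. Consequently $\Delta_n\ind\mathcal N(0,\mathrm{Id})$, and in probability $\sum S_k^{\otimes2}\to\mathrm{Id}$ and $\max|S_k|\to0$.

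Write $Z_n(u)=\prod_k(1+Y_k)^2$, where $1+Y_k$ is the square root of the $k$th likelihood ratio. Then $\EE_{k-1}Y_k=-\frac12\EE_{k-1}Y_k^2$. By \eqref{e1} and \eqref{e2}, $\sum\EE_{k-1}(Y_k-\frac12u\cdot S_k)^2\to0$ in probability. Lenglart's inequality now gives
\[
\sum Y_k=\tfrac12u\cdot\Delta_n-\tfrac18|u|^2+o_p(1),\qquad\sum Y_k^2=\tfrac14|u|^2+o_p(1),\qquad\max|Y_k|=o_p(1).
\]
Expanding $2\log(1+Y_k)$ proves (1).

\emph{Step 3: proof of (2).} Let $\rho_k=1-\frac12H^2(q_{k,u},q_{k,0})$ be the affinity. With $x_k=X_{t_{k-1}}$, the variable $Z_n(u)^{1/2}/\prod_k\rho_k$ has mean one. So it suffices to bound $\prod_k\rho_k\le e^{-\HH^2(u,0)/2}$ over designs. Put $\delta_1=\min\{\delta,\delta_2/(d+9)\}$.

For $|u|\le\lambda^{\delta_1}$, \eqref{e1}--\eqref{e3} give $\HH^2(u,0)\ge|u|^2/5$. For $\lambda^{\delta_1}<|u|\le n^3$, \eqref{global} and \eqref{sizes} give $\HH^2(u,0)\ge(|u|\wedge N)^{1/2}$, which exceeds a fixed positive power of $|u|$.

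Let $|u|>n^3$. Since $|u^\sigma|+|u^\beta|\le Cn\log n$, we have $|u^\mu|\ge|u|/2$. By \eqref{sep}, $|m_k|\ge|u|/(C\sqrt n)$ for $n/C$ indices. Because $\kappa\tau\le\log n$, every transition density satisfies $\int|y-m|^2q\le Cn\log^2n$. Split the affinity at $|y|=|m_k|/2$ and use the Cauchy--Schwarz and Chebyshev inequalities. For those indices,
\[
\rho_k\le C\sqrt n\log n/|m_k|\le|u|^{-1/2}.
\]
Thus $\prod_k\rho_k\le|u|^{-n/C}$, and (2) follows.

\emph{Step 4: proof of (3).} Apply \eqref{chain} after replacing the $k$th kernel for $v$ by the one for $u$ at all states with $|x-\bar x^n_{t_{k-1}}|>\lambda^{-\delta_0}$. This does not change the densities on $\Omega_n$. So the left side of (3) is at most $2\sup\HH(u,v)$, where the supremum is over designs. If $R\le\lambda^{\delta_1}$, then \eqref{e1}--\eqref{e3} give
\[
\HH(u,v)\le C|u-v|+2R\lambda^{-\delta_2}\le C|u-v|+2\lambda^{-\delta_1}R^{-d-7}.
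\]
If $R>\lambda^{\delta_1}$, use \eqref{Sigma} and $\int|\partial_wq|^2/q\le\int|\partial_w\varphi_w|^2/\varphi_w\le C$. On $U_n\cap\{|u|\le R\}$ we have $1/\lambda\le\tau\le1+R$. Hence
\[
\sum_k\|\partial_u\sqrt{q_{k,u}}\|_2^2\le Cn/N+C\lambda(\lambda+R)\le CR^C,
\]
and so $\HH(u,v)\le CR^C|u-v|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lel}]
(1) Put $\Upsilon_t(z)=(1-t)z+t\Upsilon(z)$ and $\psi=\sqrt f$. The square root of the density of $\Upsilon_t^{-1}(V)$ is $\psi(\Upsilon_t)\sqrt{\Upsilon_t'}$. We have $|\Upsilon(z)-z|\le\zeta|z|(1+|z|)$ and $|z|\le C|\Upsilon_t(z)|$. So, with $y=\Upsilon_t(z)$, the $t$-derivative of this square root is bounded by
\[
C\zeta(1+|y|)\{|y\psi'(y)|+\psi(y)\}\sqrt{\Upsilon_t'(z)} .
\]
A change of variables shows that its $L^2$ norm is at most $C\zeta$. Integrating over $t\in[0,1]$ proves the claim for $\Upsilon^{-1}(V)$. The claim for $\Upsilon(V)$ follows because $H$ is invariant under bijections.

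(2) Let $g_0=g_1\wedge g_2$. H\"older's inequality gives
\[
\int|\psi_i|^2(\sqrt{g_i}-\sqrt{g_0})^2\le\int|\psi_i|^2(g_i-g_0)\le A\zeta^{1/2}
\]
and
\[
\int|\psi_1-\psi_2|g_0\le A\zeta+\sum_i\int|\psi_i|(g_i-g_0)\le3A\zeta^{3/4}.
\]
By H\"older's inequality again, $\int|\psi_1-\psi_2|^2g_0\le(3A\zeta^{3/4})^{2/3}(16A)^{1/3}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
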